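# The Sample Cost of a Lipschitz Link in Multiclass Omniprediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $\varepsilon$-omnipredictor is a single forecast whose Bayes actions come within $\varepsilon$ of the best comparator for every loss in a family. For $K$ classes, smooth matching losses, and linear comparators, Bateni, Hadizadeh, Hajiaghayi, JafariRaviz, and Taherijam [1] learn such a forecast as a Lipschitz link applied to $K-1$ linear scores. For $K\ge4$ they use $O(\varepsilon^{-(K-1)})$ samples, prove a lower bound of $\Omega(\varepsilon^{-2})$, and ask for the optimal exponent.

We prove that their upper bound is tight up to a constant factor, and that the Lipschitz link is the cause. With the same number of scores and a steeper link, $\widetilde O(\varepsilon^{-(K+1)/2})$ samples suffice. This rate is optimal among all forecasts. We also determine, up to logarithmic factors, the sample complexity at every intermediate slope. For four classes and slope $B$, it is $\max\{\varepsilon^{-3}B^{-9},\varepsilon^{-5/2}\}$. In general, the tradeoff has $K-O(\sqrt K)$ distinct polynomial regimes.

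## 1 Introduction

Omniprediction asks for one probability forecast that serves many decision makers, each with a different loss [7]. Each of them acts as if the forecast were correct and should do almost as well as with the best comparator for that loss.

Against linear comparators and matching losses, the forecast can have a simple form. It was shown in [1] that one may take
$$p(x)=\rho(Wx),$$
where $W$ computes $K-1$ scores and the link $\rho$ is no steeper than the links of the target losses. In the population model, this restriction costs nothing. For $K\le3$, it costs at most logarithmic factors in samples.

For $K\ge4$, the sample exponent was left between $2$ and $K-1$ [1, Section 6]. We determine it. The answer depends on how steep the learned link may be.

### 1.1 Main theorems

We give the result for a fixed slope first, followed by the full tradeoff and the slope at which the restriction becomes free.

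**Smooth matching losses.** We use the statistical model of [1] in centered coordinates. Fix $K\ge4$ and $L,R,\beta,\lambda,M>0$. Put $m=K-1$, identify $\mathbf 1^\perp\subset\mathbb R^K$ isometrically with $\mathbb R^m$, and let $\mathcal C=\Delta_K-\mathbf1/K$. An example consists of features $X\in\mathbb R^d$ with $\|X\|\le L$ and a label $Z$, which is a vertex of $\mathcal C$.

Let $\mathcal E$ consist of the $1/\beta$-strongly convex functions $\Phi$ on $\mathcal C$ that have a convex $C^1$ extension to a neighborhood, and whose gradient on $\mathcal C$ is $\lambda$-Lipschitz with norm at most $M$. Define
$$G_\Phi(a)=\max_{q\in\mathcal C}\{\langle q,a\rangle-\Phi(q)\},\qquad \ell_\Phi(a,z)=G_\Phi(a)-\langle z,a\rangle,$$
$$\mathcal L_\Phi(q,z)=\ell_\Phi(\nabla\Phi(q),z)=\langle q-z,\nabla\Phi(q)\rangle-\Phi(q).$$
The regret of a forecast $p:\mathbb R^d\to\mathcal C$ is
$$\operatorname{Reg}(p)=\sup_{\Phi\in\mathcal E}\big[\mathbb E\mathcal L_\Phi(p(X),Z)-\mathrm{opt}_\Phi\big],\qquad \mathrm{opt}_\Phi=\inf_{\|V\|_F\le R}\mathbb E\ell_\Phi(VX,Z).$$
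We assume throughout that
$$\beta\lambda>1,\qquad \beta M>\sqrt{1-1/K}.\tag{1}$$
These inequalities say that $\mathcal E$ contains a quadratic entropy together with its small smooth perturbations.

Let $n(\varepsilon,B)$ be the least sample size with which a learner, for every $d$ and every law, returns
$$p=\rho\circ W,\qquad W:\mathbb R^d\to\mathbb R^m\text{ linear},\quad\|W\|_F\le R,\quad \operatorname{Lip}(\rho)\le B,$$
such that $\operatorname{Reg}(p)\le\varepsilon$ with probability at least $2/3$. Training may be randomized, but the returned forecast is deterministic. Constants $c,C,\varepsilon_0>0$ depend only on $K,L,R,\beta,\lambda,M$.

**A fixed slope.** Theorem 1.4 of [1] gives $n(\varepsilon,\beta)\le C\varepsilon^{-(K-1)}$. This cannot be improved.

**Theorem 1.1 (The exponent $K-1$ is optimal).** *For every fixed finite $B\ge\beta$,*
$$n(\varepsilon,B)=\Theta\big(\varepsilon^{-(K-1)}\big).$$
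*The lower bound applies to every learner whose forecast is a $BR$-Lipschitz function of the features. It holds when $X$ is known to be uniform on a fixed cube in $\mathbb R^{K-1}$.*

**Every slope.** For $3\le j\le m$, put
$$N_j(\varepsilon,B)=(\varepsilon B^{j})^{-j}\,(\varepsilon B^{j-1})^{-(m-j)/2},$$
and let
$$N(\varepsilon,B)=\max\big\{\varepsilon^{-(K+1)/2},\,N_3(\varepsilon,B),\ldots,N_m(\varepsilon,B)\big\}.$$

**Theorem 1.2 (Slope–sample tradeoff).** *For all $0<\varepsilon\le\varepsilon_0$ and all $B\ge\beta$,*
$$c\,N(\varepsilon,B)\;\le\; n(\varepsilon,B)\;\le\; N(\varepsilon,B)\log^C(1/\varepsilon).$$
*The lower bound holds for $d=K-1$, a known feature marginal, and arbitrary $BR$-Lipschitz forecasts. The lower bound $c\,\varepsilon^{-(K+1)/2}$ holds for arbitrary measurable forecasts.*

**Corollary 1.3 (Critical slope).** *For $\tau>0$, links of slope $\varepsilon^{-\tau}$ attain the unrestricted rate $\widetilde\Theta(\varepsilon^{-(K+1)/2})$ if and only if $\tau\ge\tau_K$, where*
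$$\frac1{\tau_K}=K+4+\min_{i\in\{1,\ldots,K-3\}}\Big(i+\frac{K+5}{i}\Big).$$
*In particular, $\tau_4=1/18$, $\tau_5=1/16$, and $1/\tau_K=K+2\sqrt K+O(1)$.*

### 1.2 Significance and comparison

**The question of [1] has two answers.** The optimal exponent is $K-1$ for the architecture studied there and $(K+1)/2$ for unrestricted forecasts. In both cases a quadratic bound is impossible for every $K\ge4$.

**Slope is costly to learn.** An exact omnipredictor with a $\beta$-Lipschitz link always exists [1, Theorem 1.2]. Nevertheless, for large $K$, insisting on such a link nearly squares the sample size. Relaxing the slope by a constant factor does not change the exponent. The restriction to $K-1$ scores, on the other hand, costs at most logarithmic factors.

| Returned forecast, $K\ge4$ | Bounds implied by [1] | This paper |
|---|---|---|
| $K-1$ scores, fixed slope | $\Omega(\varepsilon^{-2})$, $O(\varepsilon^{-(K-1)})$ | $\Theta(\varepsilon^{-(K-1)})$ |
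| $K-1$ scores, slope $B\ge\beta$ | the same | $\widetilde\Theta(N(\varepsilon,B))$ |
| Unrestricted | the same | $\widetilde\Theta(\varepsilon^{-(K+1)/2})$ |

**Scope.** The number of classes, the regularity parameters, and the confidence are fixed. All upper bounds are independent of $d$ and allow arbitrary labels. We make no claim about running time.

### 1.3 Related work

**Multiclass omniprediction.** The closest work is [1], which builds on the binary single-index results of Hu, Tian, and Yang [10]. Our first learning step adapts its least-squares certificate and fixed point. For general matching losses and linear comparators, [11] gives roughly $\varepsilon^{-(K+1)}$ samples. Rivkin, Okoroafor, and Kim [16] improve this to $\widetilde O(\varepsilon^{-(K-1)})$ for $K\ge4$, using randomized predictions.

The same authors prove an $\Omega(\varepsilon^{-(K-1)})$ bound for the family of all bounded Lipschitz losses, using nonproper losses, and a separate lower bound for Lipschitz proper losses. Their exponent $K-1$ has a different source from ours. By Theorem 1.2, no such bound holds in the present model without a restriction on the output. Our bound for unrestricted forecasts is the classical rate of Lipschitz regression, obtained by Assouad's method [17]. The main contributions are the terms $N_j$ and the matching learner.

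**Rounding and calibration.** Random rounding and noise are established ways to make smooth forecasts useful for decisions [8, 9, 12, 16]. The use of Lipschitz postprocessing to turn residual correlations into loss improvements appears in [3]. Exponential lower bounds for testing multiclass smooth calibration appear in [6]. Noarov and Roth [15] remove prediction-time randomness from binary omniprediction at essentially no sample cost. In our model, removing it has a polynomial cost if the slope must stay bounded (compare Lemma C.1 with Theorem 1.1).

**Geometric tools.** Our rounding map draws on randomly shifted dyadic grids [2], Lipschitz maps glued from random partitions [14], maps into products of trees [13], and deformation onto grid skeletons [5]. Splitting Lipschitz tests by scale goes back to Dudley [4]. We prove the forms of these ideas that we need.

**Organization.** Section 2 records two identities and reads off the regimes of the tradeoff. Section 3 explains the arguments. Appendix A proves the lower bounds, Appendix B constructs the rounding map, and Appendix C gives the learner.

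## 2 Model and Consequences

### 2.1 Two facts about smooth entropies

Let $D_\Phi(q,p)=\Phi(q)-\Phi(p)-\langle\nabla\Phi(p),q-p\rangle$. For $p,q\in\mathcal C$, direct expansion and the curvature bounds give
$$\mathcal L_\Phi(p,z)=-\Phi(q)+\langle q-z,\nabla\Phi(p)\rangle+D_\Phi(q,p),\qquad \frac{\|p-q\|^2}{2\beta}\le D_\Phi(q,p)\le\frac\lambda2\|p-q\|^2.\tag{2}$$
Also, the map
$$\Theta_\Phi(q)=q-\lambda^{-1}\big(\nabla\Phi(q)-q/\beta\big)\tag{3}$$
is $1$-Lipschitz on $\mathcal C$. Indeed, it is Lipschitz, and almost everywhere its Jacobian is symmetric with eigenvalues in $[0,1]$.

### 2.2 The regimes of the tradeoff

Put $B=\varepsilon^{-\tau}$. Then $N_j=\varepsilon^{-E_j(\tau)}$, where
$$2E_j(\tau)=K-1+j-\tau\,(j^2+jK-K+1).$$
Thus $E_j(\tau)\le(K+1)/2$ exactly when $\tau\ge(j-2)/(j^2+jK-K+1)$. Substituting $i=j-2$ derives Corollary 1.3 from Theorem 1.2. Note that $\tau_K<1/m$.

Moreover, $E_{j+1}(\tau)>E_j(\tau)$ exactly when $\tau<1/(K+2j+1)$. As the slope grows, the dominant term therefore passes through $N_m,N_{m-1},\ldots$ in order. An index $j<m$ has its own regime exactly when $j(j-3)>K+3$. This gives $K-O(\sqrt K)$ regimes.

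## 3 Our Approach and Techniques

This section gives the intuition, and the appendices contain the proofs.

### 3.1 The lower bound: continuous forecasts cannot round

**Hide a bias at a small scale.** Let the conditional label mean be $U+\zeta(U)$, where $U$ is a rescaled feature vector. The unknown field $\zeta$ has constant amplitude and oscillates at a small length $w$. A quadratic entropy forces a learner that has seen little of $\zeta$ to satisfy $\mathbb E\|p-U\|^2=O(\varepsilon)$.

An unrestricted learner can round $U$ to a grid of spacing $\sqrt\varepsilon$. Every loss then sees only the averages of $\zeta$ over grid cells. A Lipschitz forecast close to $U$, by contrast, must have a large image, for topological reasons. We place bumps in the entropy across that image and choose their signs to align with $\zeta$.

**Count the bumps.** A $B$-Lipschitz forecast can fill an $m$-dimensional region using only a $B^{-m}$ fraction of the feature mass. To do so, it stretches cells of side $w$ to side $r=Bw$. Bumps of radius $r$ have gradient of order $r$, so they produce regret $rB^{-m}$. Setting this equal to $\varepsilon$ leaves $r^{-m}=N_m$ bumps, and each observation neutralizes only a constant number of them.

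**Use lower-dimensional plates.** For steeper links, a harder marginal is supported on many small $j$-dimensional cubes, which we call plates. Moving one boundary point of a plate of side $S$ by distance $S$ drags along a $B^{1-j}$ fraction of that boundary. So the topological argument survives when $S^2B^{1-j}$ is at least of order $\varepsilon$. There is room for $S^{-m}$ plates, each contributing $(S/r)^j$ bumps with $r=\varepsilon B^j$. The product is $N_j$.

### 3.2 The upper bound: round, then pay for the transitions

**Start with random rounding.** Suppose the score is freshly rounded to the $\sqrt\varepsilon$-grid at each prediction. The certificate of [1] then loses only $O(\varepsilon)$ and generalizes from $\varepsilon^{-(K+1)/2}$ samples.

**Round with a Lipschitz map.** We replace the fresh randomness by one map $T$ of slope about $B$, drawn during training. It is locally constant on most of the space. The region where its image is $j$-dimensional has mass about $B^{-j}$, and that image is as small as the plate argument allows.

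**Learn the average error.** The transition regions of a single $T$ receive too few samples for their error to be estimated. However, every sample lies in a transition region of some draw of $T$. Averaging estimated tests over all draws yields a small function $g$ whose correlation with the residual is at least the average error, up to $\widetilde O(\varepsilon)$.

Wherever $T$ is constant, we fit a one-dimensional curve of forecasts indexed by $g$. This fit improves every loss at once and is cheap to learn. Its gain pays for the error in the transition regions.

## 4 Further Questions

Which logarithmic factors in Theorem 1.2 are necessary? How does the sample complexity grow with $K$ at fixed accuracy? The analysis uses both curvature bounds on the entropy, and the tradeoff for families containing logarithmic loss remains to be determined.

## References

[1] M. Bateni, Z. Hadizadeh, M. Hajiaghayi, M. JafariRaviz, and S. Taherijam. Omniprediction with the minimum number of linear scores. arXiv:2611.30625, 2026.

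[2] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM* 45, 1998.

[3] J. Błasiok, P. Gopalan, L. Hu, and P. Nakkiran. When does optimizing a proper loss yield calibration? *NeurIPS*, 2023.

[4] R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* 40, 1969.

[5] H. Federer and W. H. Fleming. Normal and integral currents. *Ann. of Math.* 72, 1960.

[6] P. Gopalan, L. Hu, and G. N. Rothblum. On computationally efficient multi-class calibration. arXiv:2402.07821, 2024.

[7] P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan, and U. Wieder. Omnipredictors. *ITCS*, 2022.

[8] P. Gopalan, K. Stavropoulos, K. Talwar, and P. Tankala. The importance of being smoothly calibrated. arXiv:2603.16015, 2026.

[9] J. Hartline, Y. Wu, and Y. Yang. Smooth calibration and decision making. *FORC*, 2025.

[10] L. Hu, K. Tian, and C. Yang. Omnipredicting single-index models with multi-index models. *STOC*, 2025.

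[11] L. Hu, K. Tian, and C. Yang. Simultaneous Blackwell approachability and applications to multiclass omniprediction. *COLT*, 2026.

[12] S. M. Kakade and D. P. Foster. Deterministic calibration and Nash equilibrium. *J. Comput. System Sci.* 74, 2008.

[13] U. Lang and T. Schlichenmaier. Nagata dimension, quasisymmetric embeddings, and Lipschitz extensions. *Int. Math. Res. Not.*, 2005.

[14] J. R. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. *Invent. Math.* 160, 2005.

[15] G. Noarov and A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.

[16] J. Rivkin, P. Okoroafor, and M. P. Kim. The sample complexity of multi-class omniprediction. arXiv:2612.32399, 2026.

[17] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A Proofs of the sample lower bounds

### A.1 A regret inequality

By (1), we can fix $\alpha\in(1/\beta,\lambda)$ with $\alpha\sqrt{1-1/K}<M$. There is then $c_0>0$ such that
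$$\Phi_\psi(q)=\tfrac\alpha2\|q\|^2+\psi(q)$$
belongs to $\mathcal E$ for every smooth $\psi:\mathbb R^m\to\mathbb R$ whose gradient and Hessian have norm at most $c_0$.

Take $d=m$ and $U=aX$, where $a=\min\{1/(4KL),\,R/(\alpha\sqrt m)\}$. Any law of $U$ on the ball of radius $aL$ is admissible, and $\alpha U$ is a comparator action. We specify the labels by
$$\mathbb E[Z\mid U]=U+\zeta(U),\qquad\|\zeta\|\le1/(4K).$$
All class probabilities are then at least $1/(2K)$. We regard forecasts as functions of $U$.

For $q\in\mathcal C$ and $v\in\mathbb R^m$, strong convexity gives
$$G_\Phi(v)\le\langle q,v\rangle-\Phi(q)+\tfrac\beta2\|v-\nabla\Phi(q)\|^2.$$
Use this with $v=\alpha U$ and combine it with (2). For every $\Phi\in\mathcal E$ and every $\mathcal C$-valued function $q=q(U)$,
$$\operatorname{Reg}(p)\ge\mathbb E\Big[\frac{\|p-q\|^2}{2\beta}+\langle q-U-\zeta,\nabla\Phi(p)-\alpha U\rangle-\frac\beta2\|\nabla\Phi(q)-\alpha U\|^2\Big].\tag{4}$$

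### A.2 Arbitrary forecasts

**Proposition A.1.** *Any learner that achieves regret at most $\varepsilon\le\varepsilon_0$ with probability $2/3$ needs $c\,\varepsilon^{-(m+2)/2}$ samples.*

*Proof.* Let $U$ be uniform on a fixed cube, divided into $\Lambda\asymp w^{-m}$ cells of side $w$ with centers $x_i$. Fix a nonzero smooth $\chi$ supported in $(-\frac12,\frac12)^m$. For uniform signs $\sigma_i$ and a small constant $\kappa$, put
$$\psi(x)=\kappa w^2\sum_i\sigma_i\,\chi\big((x-x_i)/w\big),\qquad\zeta=-\nabla\psi/\alpha.$$
Then $v:=\mathbb E\|\zeta\|^2\asymp\kappa^2w^2$, and each cell contributes $v/\Lambda$. Apply (4) with $\Phi=\Phi_\psi$ and $q=U+\zeta$. The middle term vanishes, and
$$\|\nabla\Phi(q)-\alpha U\|=\|\nabla\psi(U+\zeta)-\nabla\psi(U)\|\le C\kappa\|\zeta\|.$$

Decode $\sigma_i$ by choosing the conditional mean closer to $p$ in $L^2$ on cell $i$. Each wrong sign contributes at least $v/\Lambda$ to $\mathbb E\|p-q\|^2$. If a tenth of the signs are wrong, the regret is at least $v/(20\beta)-C\kappa^2v$. This exceeds $\varepsilon$ for small $\kappa$ and a suitable $w\asymp\sqrt\varepsilon$.

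Flipping one sign changes the law of one observation by at most $8Kv/\Lambda$ in KL divergence. For $n\le c\Lambda/v\asymp\varepsilon^{-(m+2)/2}$, Pinsker's inequality bounds the total variation between the sample laws by $1/10$. The expected fraction of wrong signs is therefore at least $0.45$. That fraction is at least $0.1$ with probability at least $0.35/0.9>1/3$. ∎

### A.3 A Lipschitz map near the identity has a large image

Let $3\le j\le m$, $b\ge1$, $w>0$, and $k\in\mathbb N$. Put $S=kw$, $r=bw$, and
$$\mathcal G=w\{-k,\ldots,k\}^j\times\{0\}^{m-j}.$$
Tile $\mathbb R^m$ by a grid of cubes of side $r$, called *boxes*. An *edge* is a pair $e=(x,x')$ of neighbors in $\mathcal G$, oriented in the positive coordinate direction. Given $f:\mathcal G\to\mathbb R^m$, assign $e$ to the box containing $f(x)$, and put
$$\delta_e=f(x')-f(x),\qquad t_Q=\Big(\sum_{e\text{ assigned to }Q}\|\delta_e\|^2\Big)^{1/2}.$$

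**Lemma A.2.** *There is $c_1>0$, depending only on $m$, with the following property. Suppose that $r\le c_1S$, that $f$ is $b$-Lipschitz, and that the average of $\|f(x)-x\|^2$ over $\mathcal G$ is at most $c_1S^2b^{1-j}$. Then*
$$\sum_{Q}t_Q\ge c\,S^jr^{1-j},$$
*where the sum is over boxes contained in the open ball of radius $5S$ about the origin.*

*Proof.* For integers $l\in[k/2,k]$, consider the shells $\{x\in\mathcal G:\|x\|_\infty=lw\}$. Suppose a shell contains a point with $\|f(x)-x\|>S/4$. The map $f-\mathrm{id}$ is $2b$-Lipschitz, so the error exceeds $S/8$ within distance $S/(16b)$ of that point. At least $c(k/b)^{j-1}$ points of the same shell lie within this distance. If this happened in every shell, the average squared error would be at least $cS^2b^{1-j}$. For small $c_1$, some shell therefore has error at most $S/4$ throughout. Fix its index $l$.

Define $\pi:\mathbb R^m\to\mathbb R^j$ by
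$$\pi(y)=\Big(\sqrt{(y_1+2S)^2+y_{j+1}^2+\cdots+y_m^2}-2S,\;y_2,\ldots,y_j\Big).$$
This map is $1$-Lipschitz, fixes the points of $\mathcal G\subset\mathbb R^j$, and satisfies $\|y\|\le\|\pi(y)\|+4S$. Let $F$ be the multilinear interpolant of $\pi\circ f$ on $[-lw,lw]^j$. On the boundary of this cube, $\|F(x)-x\|\le S/4$. Since $lw\ge S/2$, the Poincaré–Miranda theorem shows that the image of $F$ contains the ball of radius $S/4$ about the origin of $\mathbb R^j$.

Consider an elementary grid cube whose image under $F$ meets that ball. Choose its edge $e=(x,x')$ with the largest $\|\delta_e\|$, and charge the cube to the box $Q$ of $e$. The image of the cube lies within distance $j\|\delta_e\|\le jr$ of $\pi(f(x))$. Hence it has volume at most $C\|\delta_e\|^j$. Also $\|f(x)\|\le S/4+jr+4S$, so $Q$ lies in the required ball when $c_1$ is small.

All images charged to one box lie in a ball of radius $Cr$, and each edge is chosen at most $2^{j-1}$ times. Since $\sum_e\|\delta_e\|^j\le t_Q^j$ within a box, comparing volumes gives
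$$cS^j\le\sum_Q\min\{r^j,t_Q^j\}\le r^{j-1}\sum_Qt_Q.\qquad∎$$

### A.4 Lipschitz forecasts

**Proposition A.3.** *Let $3\le j\le m$, $b\ge1$, and $\varepsilon b^{2j}\le c$. Suppose a learner uses at most $cN_j(\varepsilon,b)$ samples and returns a $b$-Lipschitz function of $U$. Then, on some instance, its regret exceeds $\varepsilon$ with probability at least $9/10$.*

*Proof.* **The instance.** Put $w=C_1\varepsilon b^{j-1}$ and $r=bw$, where the large constant $C_1$ is chosen below. Let $k$ be the least integer for which $S=kw$ satisfies $c_1S^2b^{1-j}\ge8\beta\varepsilon$. Then
$$rb^{-j}=C_1\varepsilon,\qquad S\asymp(\varepsilon b^{j-1})^{1/2}.$$
In this proof, $o(\cdot)$ refers to the limit $\varepsilon b^{2j}\to0$ with $C_1$ fixed. We have $S=o(1)$, $r=o(S)$, and $r^2=o(\varepsilon)$.

Place $J\asymp S^{-m}$ translates of $\mathcal G$ in the ball of radius $aL/2$, with centers at least $10S$ apart. Around each grid point put a $j$-dimensional cube of side $w$, called its *cell*. The cells of one translate form a *plate*. Let $U$ be uniform on the union of the plates. The number of cells is $\Lambda=J(2k+1)^j\ge cw^{-3}$, and
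$$\Lambda b^{-j}\asymp JS^jr^{-j}\asymp N_j(\varepsilon,b),\qquad r/\sqrt\Lambda=o(\varepsilon).$$

Give each edge an independent uniform sign $\sigma_e$, and put $\gamma=1/(8Km)$. Only the first coordinate of $\zeta$ is nonzero. On the cell of $x$, it equals
$$\gamma\Big(\sum_{e\text{ ending at }x}\sigma_e-\sum_{e\text{ starting at }x}\sigma_e\Big).$$
For a vector field $F$ with cell averages $\bar F$, summation by parts gives
$$\mathbb E\langle\zeta,F(U)\rangle=\frac\gamma\Lambda\sum_{e=(x,x')}\sigma_e\big(\bar F_1(x')-\bar F_1(x)\big).\tag{5}$$
With $q=U$, inequality (4) implies
$$\operatorname{Reg}(p)\ge\frac{\mathbb E\|p-U\|^2}{2\beta}-\alpha\mathbb E\langle\zeta,p-U\rangle-\mathbb E\langle\zeta,\nabla\psi(p)\rangle-\frac\beta2\|\nabla\psi\|_\infty^2.\tag{6}$$

**What the sample reveals.** Let $n\le c_2\Lambda b^{-j}$, where $c_2$ is small and is chosen after $C_1$. Call an edge *exposed* if an observation falls in one of its two cells. At most $2jn$ edges are exposed. Condition on the sample, the learner's randomness, and the exposed signs. Then $p$ is fixed, and the other signs remain independent and uniform.

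For $F=p-U$, every coefficient in (5) has magnitude at most $2r/\Lambda$. The exposed edges contribute at most $Cnr/\Lambda\le Cc_2C_1\varepsilon$ in magnitude. The remaining sum has mean zero and standard deviation $O(r/\sqrt\Lambda)=o(\varepsilon)$. Thus, with conditional probability $1-o(1)$,
$$|\alpha\mathbb E\langle\zeta,p-U\rangle|\le\varepsilon.\tag{7}$$
If $\mathbb E\|p-U\|^2>4\beta\varepsilon$, then (6) with $\psi=0$ and (7) give regret above $\varepsilon$. Assume from now on that $\mathbb E\|p-U\|^2\le4\beta\varepsilon$.

**Many boxes contain unexposed edges.** On at least half of the plates, the conditional mean of $\|p-U\|^2$ is at most $8\beta\varepsilon$. On each such plate, the cell averages $\bar p$ form a $b$-Lipschitz grid function. By Jensen's inequality, this function satisfies the hypothesis of Lemma A.2 after translation.

The balls of radius $5S$ about the plate centers are disjoint. We therefore obtain distinct boxes with
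$$\sum_Qt_Q\ge cJS^jr^{1-j}\ge c\Lambda rb^{-j}.$$
Let $t_Q'$ be the value of $t_Q$ after deleting the exposed edges. Each deletion lowers the sum by at most $r$. For small $c_2$, we still have
$$\sum_Qt'_Q\ge c\Lambda rb^{-j}.\tag{8}$$
Color the boxes periodically with a constant number of colors, so that the centers $y_Q$ of equally colored boxes are more than $6mr$ apart. Keeping only the best color preserves (8) with a smaller $c$.

**The entropy.** For each remaining box, choose a coordinate $i=i(Q)$ that carries at least a $1/m$ fraction of $(t'_Q)^2$. Fix a smooth $\chi$ that equals one on the ball of radius $2m$ and vanishes outside the ball of radius $3m$. Put
$$\psi_Q(y)=\kappa\,\chi\big((y-y_Q)/r\big)\,(y-y_Q)_1\,(y-y_Q)_i.$$
These functions have disjoint supports. For a small constant $\kappa$, every signed sum $\psi$ of them has Hessian norm at most $c_0$ and gradient norm at most $Cr\le c_0$. Hence $\Phi_\psi\in\mathcal E$.

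If $e$ is assigned to $Q$, then $p$ maps both cells of $e$ to within $2mr$ of $y_Q$. There $\partial_1\psi_Q(y)=\kappa'(y-y_Q)_i$, with $\kappa'\in\{\kappa,2\kappa\}$. By (5), the coefficient of $\sigma_e$ in $\mathbb E\langle\zeta,\nabla\psi_Q(p)\rangle$ is $\gamma\kappa'(\delta_e)_i/\Lambda$.

Condition on all signs except the unexposed ones assigned to $Q$. Adding a constant to a symmetric random variable cannot lower its mean absolute value. Khintchine's inequality therefore gives
$$\mathbb E_\sigma\big|\mathbb E\langle\zeta,\nabla\psi_Q(p)\rangle\big|\ge c\,t'_Q/\Lambda.$$
Let $\Xi=\sum_Q|\mathbb E\langle\zeta,\nabla\psi_Q(p)\rangle|$. By (8), $\mathbb E_\sigma\Xi\ge crb^{-j}=cC_1\varepsilon$, with $c$ independent of $C_1$. Choose $C_1$ so that this is at least $4\varepsilon$.

Flipping one sign changes $\zeta$ on two cells, and $\sum_Q\|\nabla\psi_Q\|\le Cr$ pointwise. So the flip changes $\Xi$ by at most $Cr/\Lambda$. By the Efron–Stein inequality, $\Xi$ has standard deviation $O(r/\sqrt\Lambda)=o(\varepsilon)$. Thus $\Xi\ge3\varepsilon$ with probability $1-o(1)$.

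Choose the signs in $\psi=\sum_Q\pm\psi_Q$ so that $-\mathbb E\langle\zeta,\nabla\psi(p)\rangle=\Xi$. Then (6) and (7) give
$$\operatorname{Reg}(p)\ge3\varepsilon-\varepsilon-Cr^2>\varepsilon.$$
Averaging over $\sigma$ yields one fixed instance. ∎

**The lower bound in Theorem 1.2.** A $BR$-Lipschitz function of $X$ is $b$-Lipschitz in $U$, where $b=\max\{1,BR/a\}\le CB$. Hence $N_j(\varepsilon,b)\ge cN_j(\varepsilon,B)$.

If $N_j(\varepsilon,b)\le\varepsilon^{-(m+2)/2}$, Proposition A.1 already accounts for this term. Otherwise $b^{j^2}\le\varepsilon^{-(j-2)/2}$, so $\varepsilon b^{2j}\le\varepsilon^{2/j}$, and Proposition A.3 applies for $\varepsilon\le\varepsilon_0$. ∎

**Proof of Theorem 1.1.** Take $j=m$. The proof of Proposition A.3 also works with a single plate of constant side. Indeed, the inequalities $c_1S^2b^{1-m}\ge8\beta\varepsilon$ and $r\le c_1S$ still hold, and $\Lambda\asymp w^{-m}$. Adjusting $w$ by a factor of at most two makes this plate a fixed cube. We obtain the lower bound $cN_m=c(\varepsilon B^m)^{-m}$. The upper bound is [1, Theorem 1.4]. ∎

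## B A Lipschitz rounding map

From now on, $x\lesssim y$ and $x=\widetilde O(y)$ both mean $x\le Cy\log^C(1/\varepsilon)$. Put $s=\sqrt\varepsilon$. Until the last paragraph of Appendix C, $B$ is a power of four with
$$C_2\log(1/\varepsilon)\le B\le\varepsilon^{-1/m},\tag{9}$$
where $C_2$ is a large constant. Define $S_0=s$ and $S_i=sB^{(i-1)/2}$ for $1\le i\le m+1$. All these scales are at most one.

**Lemma B.1.** *There is a random element $\omega$ that determines a grid of cubes of side $s$, a map $T:\mathbb R^m\to\mathbb R^m$, and nonnegative functions $\pi_0,\ldots,\pi_m$ with sum one, such that the following hold. Here $[x]$ denotes the center of the cube containing $x$.*

*(a) $\operatorname{Lip}(T)\lesssim B$, $\operatorname{Lip}(\pi_j)\le CB/s$, and $\|T(x)-x\|\le C$.*

*(b) For every $x$, $\mathbb E_\omega\|T(x)-x\|^2\lesssim\varepsilon$ and $\mathbb P_\omega(\pi_j(x)>0)\lesssim B^{-j}$.*

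*(c) The function $\pi_0$ vanishes on the cube boundaries, and $T(x)=[x]$ wherever $\pi_0(x)>0$. The mean $\bar\pi=\mathbb E_\omega\pi_0(x)$ is independent of $x$ and is at least $1/2$.*

*(d) For $0<r\le s$, the expected number of balls of radius $r$ needed to cover $\{T(x):\|x\|\le LR,\ \pi_j(x)>0\}$ is $\lesssim\sum_{i=0}^jS_i^{\,i-m}r^{-i}$.*

*Proof.* **Construction.** Let $t$ range over $\{s,2s,4s,\ldots,2S_{m+1}\}$. Draw $m$ independent uniform shifts from $[0,2S_{m+1})^m$. Shift $i$ defines a grid of side $t$ for each $t$. Let $[x]_{i,t}$ be the center of the cube containing $x$, and let $d_{i,t}(x)$ be the distance from $x$ to its boundary. Put $[x]=[x]_{1,s}$.

Define the $B$-Lipschitz *heights*
$$h_i(x)=\max\Big\{S_i,\ \max_t\big(2t-Bd_{i,t}(x)\big)\Big\}\quad(i\le m),\qquad h_{m+1}=S_{m+1},\qquad h_*=\min_{i\le m+1}h_i,$$
and the weights
$$w_i=\frac{(2h_*-h_i)_+}{\sum_{k=1}^{m+1}(2h_*-h_k)_+}.$$
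The denominator is at least $h_*$. Call $i$ *active* at $x$ if $w_i(x)>0$, and *moving* if $h_i(x)>S_i$.

Let $\eta_t$ be the piecewise linear hat function with value one at $t$ and support $[t/2,2t]$. These hats sum to one on $[s,2S_{m+1}]$, which contains every active height. Set
$$T(x)=x+\sum_{i=1}^m\sum_t w_i(x)\,\eta_t(h_i(x))\,\big([x]_{i,t}-x\big).$$
Finally, put
$$\nu_i(x)=\max_t\min\big\{1,\,(3-Bd_{i,t}(x)/t)_+\big\},\qquad \pi_j=\sum_{\substack{I\subseteq\{1,\ldots,m\}\\|I|=j}}\ \prod_{i\in I}\nu_i\prod_{i\notin I}(1-\nu_i).$$
A moving index has $\nu_i=1$. Hence at most $j$ indices are moving wherever $\pi_j>0$.

**Part (a).** The term of $T$ indexed by $(i,t)$ vanishes on the boundaries of its grid, since $h_i\ge2t$ there. Where its coefficient is nonzero, $t/4<h_*<2t$. The coefficient thus has gradient at most $CB/t$ almost everywhere, while $\|[x]_{i,t}-x\|\le\sqrt m\,t$. Each term is therefore $CB$-Lipschitz, and there are $O(\log(1/\varepsilon))$ terms. The same bounds give $\|T(x)-x\|\le Ch_*(x)\le C$. Each $\nu_i$ is $B/s$-Lipschitz, which gives the bound for $\pi_j$.

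**Part (b).** Let $E_i(x)$ be the event that $d_{i,t}(x)\le4t/B$ for some $t$. These events are independent across $i$ and have probability $q\le C\log(1/\varepsilon)/B$. If $\pi_j(x)>0$, at least $j$ of them occur, which has probability at most $Cq^j$. If $h_*(x)>S_i$, then the indices $1,\ldots,i$ are all moving. Therefore
$$\mathbb E_\omega h_*(x)^2\le s^2+\sum_{i=1}^mS_{i+1}^2\,q^i=\varepsilon\sum_{i=0}^m(Bq)^i\lesssim\varepsilon.$$

**Part (c).** On the cube boundaries, $\nu_1=1$. If $\pi_0(x)>0$, no index is moving. Then $h_1=s$ and all other heights are at least $2s$, so $w_1=1$ and $T(x)=[x]$. The law of the grids is translation invariant, and $\bar\pi\ge1-mq\ge1/2$ by (9).

**Part (d).** First let $j<m$. Where $\pi_j>0$, some index at most $m$ is not moving. So $h_*\le S_m\le S_{m+1}/2$ and $w_{m+1}=0$. Thus $T(x)$ is a convex combination of cube centers.

Group the points $x$ according to the following data:

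- the scale $t$ with $t\le h_*(x)<2t$;
- the set of active indices, and its subset $I$ of moving indices;
- the centers $[x]_{k,t'}$ for all $k\le m$ and all available scales $t'\in\{t,2t,4t\}$.

There are at most $Ct^{-m}$ groups at scale $t$. Within a group, $T(x)$ depends only on $(h_k(x))_{k\in I}\in[t,4t]^I$. This dependence is $C$-Lipschitz, because the coefficients are $C/t$-Lipschitz in the heights and the centers lie within $Ct$ of one another.

Write $i=|I|\le j$. The image of the group is covered by $C(t/r)^i$ balls. Moreover $S_i<4t$, since a nonempty $I$ contains a moving index that is at least $i$. Summing $t^{i-m}r^{-i}$ over dyadic $t>S_i/4$, and then over $i\le j$, proves the claim.

For $j=m$, cover the ball of radius $LR$ by $C(B/r)^m$ cubes of diameter $r/B$. If such a cube meets $\{\pi_m>0\}$, all $m$ events $E_i$ occur at its center. This has probability $q^m\lesssim B^{-m}$. By (a), the image of each cube is covered by $\lesssim1$ balls. The expected total is $\lesssim r^{-m}$. ∎

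## C Learning at every slope

We use three independent samples, each of size $n=\lceil N(\varepsilon,B)\rceil\ge s^{-m-2}$. The symbol $\widehat{\mathbb E}$ denotes the average over the sample currently in use. All optimizers below can be taken in compact finite-dimensional sets and are selected measurably.

For $v\in r\mathbb Z^m$, put
$$\varphi_{r,v}(x)=\prod_{i=1}^m(1-|x_i-v_i|/r)_+,\qquad I_rf=\sum_vf(v)\varphi_{r,v}.$$
The operator $I_r$ is multilinear interpolation. It reproduces affine functions and satisfies $I_rI_{2r}=I_{2r}$. If a real function $f$ is $1$-Lipschitz, then $I_rf$ is $\sqrt m$-Lipschitz and $|f-I_rf|\le\sqrt m\,r$.

### C.1 A forecast with random rounding

Given a score $U=WX$, let $\widetilde U$ equal $v\in s\mathbb Z^m$ with probability $\varphi_{s,v}(U)$, independently of everything else. Then $\mathbb E[f(\widetilde U)\mid X,Z]=I_sf(U)$.

**Lemma C.1.** *From the first sample one can choose $W$ with $\|W\|_F\le R$ and a $\beta$-Lipschitz $\bar\rho:\mathbb R^m\to\mathcal C$ such that, with probability at least $0.99$,*
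$$\mathbb E\mathcal L_\Phi(\bar\rho(\widetilde U),Z)\le\mathrm{opt}_\Phi+\widetilde O(\varepsilon)\qquad\text{for all }\Phi\in\mathcal E.$$

*Proof.* We adapt the certificate of [1]. Let $\mathcal V$ be the set of points of $s\mathbb Z^m$ with norm at most $LR+\sqrt m\,s$. The pairs $(W,\bar\rho)$ with $\|W\|_F\le R$ and $\bar\rho:\mathcal V\to\mathcal C$ $\beta$-Lipschitz form a compact convex set.

Put $P=\bar\rho(\widetilde U)$, and let $\widehat{\mathbb E}$ also average over the rounding. The field with components $\widehat{\mathbb E}[(P-Z)X^\top]$ and $\widehat{\mathbb E}[(P-Z)\mathbf 1_{\{\widetilde U=v\}}]$, $v\in\mathcal V$, is continuous in $(W,\bar\rho)$. Apply Brouwer's theorem to the map that subtracts this field and projects back onto the set. At a fixed point,
$$\widehat{\mathbb E}\langle P-Z,VX-U\rangle\ge0,\qquad\widehat{\mathbb E}\langle P-Z,\rho'(\widetilde U)-P\rangle\ge0$$
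for every feasible pair $(V,\rho')$.

The second inequality says that $\bar\rho$ is a least-squares fit. Projection onto $\mathcal C$ increases neither the slope nor the squared loss, so that inequality also holds for $\mathbb R^m$-valued $\beta$-Lipschitz maps $\rho'$. Extend $\bar\rho$ to $\mathbb R^m$ by Kirszbraun's theorem followed by projection.

Test with $\rho'=\Theta_\Phi\circ\bar\rho$, where $\Theta_\Phi$ is the map (3), and with $\rho'(v)=\beta v$. This gives
$$\widehat{\mathbb E}\langle P-Z,\nabla\Phi(P)\rangle\le\beta^{-1}\widehat{\mathbb E}\langle P-Z,P\rangle\le\widehat{\mathbb E}\langle P-Z,\widetilde U\rangle.$$
The rounding is unbiased, so
$$\widehat{\mathbb E}\langle P-Z,\widetilde U-U\rangle=\widehat{\mathbb E}\langle\bar\rho(\widetilde U)-\bar\rho(U),\widetilde U-U\rangle\le\beta m\varepsilon.$$
Since $\ell_\Phi(VX,Z)\ge-\Phi(P)+\langle P-Z,VX\rangle$, we obtain
$$\widehat{\mathbb E}\mathcal L_\Phi(P,Z)\le\widehat{\mathbb E}\ell_\Phi(VX,Z)+\beta m\varepsilon.$$

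To pass to the population, normalize $\Phi(0)=0$. After averaging over the rounding, each forecast loss has the form $(x,z)\mapsto I_sf_z(Wx)$, where $f_z$ is $C$-Lipschitz and $|f_z(0)|\le C$. Each comparator loss is within $\beta m\varepsilon$ of such a function, because $\nabla G_\Phi$ is $\beta$-Lipschitz.

We use two covering bounds from the proof of [1, Lemma D.2]. On any sample, the score vectors $(Wx_i)_{i\le n}$ have logarithmic covering number at most $C/t^2$ at scale $t$ in the empirical $L^2$ norm. Bounded $C$-Lipschitz functions on a fixed ball in $\mathbb R^m$ have logarithmic covering number at most $Ct^{-m}$ in the uniform norm.

For $t\le s$, the functions $I_sf$ satisfy the better bound $Cs^{-m}\log(2s/t)$: cover them at scale $s$, then refine each of their $Cs^{-m}$ grid values. Symmetrization and Dudley's entropy integral, truncated at $1/n$, now bound the expected uniform deviation by
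$$C\,\frac{\log n+s^{1-m/2}}{\sqrt n}\lesssim\varepsilon.$$
Here we used $m\ge3$. Markov's inequality completes the proof. ∎

Fix a first sample for which the lemma holds, and put $\xi=\bar\rho(U)-Z$. For the map of Lemma B.1, define $Q=\bar\rho(T(U))$ and
$$A_i(\omega)=\sup_{\operatorname{Lip}(f)\le1}\mathbb E\big[\xi_i\,\big(f(T(U))-I_sf(U)\big)\big],\qquad A=\sum_{i=1}^mA_i\ge0.$$
Apply (2), with $q=\bar\rho(U)$, to both $Q$ and $\bar\rho(\widetilde U)$. The coordinates of $\nabla\Phi\circ\bar\rho$ are $\beta\lambda$-Lipschitz. Lemma C.1 therefore gives
$$\operatorname{Reg}(Q)\le\widetilde O(\varepsilon)+\beta\lambda A(\omega)+C\,\mathbb E\|T(U)-U\|^2.\tag{10}$$

### C.2 Learning the average rounding error

**Lemma C.2.** *For each $i\le m$, one can construct from the second sample a function $g_i:\mathbb R^m\to\mathbb R$, not depending on $\omega$, such that $\operatorname{Lip}(g_i)\lesssim B$, $\|g_i\|_\infty\lesssim s$, and*
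$$\mathbb E_{\rm sample}\big(\mathbb E_\omega A_i-\mathbb E[\xi_ig_i(U)]\big)_+\lesssim\varepsilon.$$

*Proof.* For $0\le j\le m$, let $\mathcal R_j$ be the set of scales $r\in\{s/2,s/4,\ldots\}$ with $r\ge\varepsilon B^j$. For a $1$-Lipschitz $f$, write
$$f\circ T-I_sf=\big((I_sf)\circ T-I_sf\big)+\sum_{j=0}^m\pi_j\cdot(f-I_sf)\circ T.$$
In the $j$th summand, expand $f-I_sf$ as $\sum_{r\in\mathcal R_j}(I_rf-I_{2r}f)$ plus a remainder bounded by $2\sqrt m\,\varepsilon B^j$. Each difference $I_rf-I_{2r}f$ is a combination of the $\varphi_{r,v}$ with coefficients bounded by $2\sqrt m\,r$. Put
$$\psi_{j,r,v}=\pi_j\cdot(\varphi_{r,v}\circ T),\qquad\theta_{j,r,v}=\mathbb E[\xi_i\psi_{j,r,v}(U)].$$
Then
$$A_i\le A^0+2\sqrt m\sum_j\sum_{r\in\mathcal R_j}r\sum_v|\theta_{j,r,v}|+C\varepsilon\sum_jB^j\,\mathbb E\pi_j(U),\tag{11}$$
where $A^0$ is the largest correlation of $\xi_i$ with a function $(I_sf)\circ T-I_sf$ for $1$-Lipschitz $f$. By Lemma B.1(b), the last term has $\omega$-mean $\lesssim\varepsilon$.

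There are $\lesssim1$ other terms, namely $A^0$ and the sums $r\sum_v|\theta_{j,r,v}|$. For each, we construct a sample-dependent function $\hat g_\omega$. Its *shortfall* is the positive part of the term minus $\mathbb E[\xi_i\hat g_\omega(U)]$. We show that the shortfall has mean $\lesssim\varepsilon$ over $\omega$ and the sample, and that $\mathbb E_\omega\hat g_\omega$ has slope $\lesssim B$ and magnitude $\lesssim s$. Adding the functions $\mathbb E_\omega\hat g_\omega$ with the coefficients in (11) then gives $g_i$, by Jensen's inequality.

**The term $A^0$.** Let $\hat g_\omega$ maximize the empirical correlation among the functions $(I_sf)\circ T-I_sf$. Each has slope $\lesssim B$ and is bounded at $x$ by $\sqrt m\,\|T(x)-x\|$. So the $\omega$-average has the required slope and magnitude.

On the score ball, these functions lie in a linear space of dimension at most $Cs^{-m}$. Expand them in an $L^2(U)$-orthonormal basis and apply Cauchy–Schwarz. The expected uniform deviation of the correlations is at most
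$$C\big(\mathbb E\|T(U)-U\|^2\big)^{1/2}\sqrt{s^{-m}/n}.$$
The shortfall is at most twice the uniform deviation, so its mean is $\lesssim s^2=\varepsilon$.

**Notation for the other terms.** Fix $j$ and $r\in\mathcal R_j$, and drop these indices. Let $\mu_v=\mathbb P(\psi_v(U)>0)$, and let $\Gamma$ be the number of $v$ with $\mu_v>0$. At most $2^m$ of the $\psi_v$ are positive at any point. Lemma B.1(b) and (d) give
$$\mathbb E_\omega\sum_v\mu_v\lesssim B^{-j},\qquad\frac{\mathbb E_\omega\Gamma}{n}\lesssim\Big(\frac\varepsilon r\Big)^2+\Big(\frac{\varepsilon B^j}r\Big)^3.\tag{12}$$
To check the second bound, consider the terms in Lemma B.1(d). Those with index $k\le2$ are at most $s^{2-m}r^{-2}\le n(\varepsilon/r)^2$. Those with $3\le k\le j$ equal $N_k\cdot(\varepsilon B^k/r)^k\le n(\varepsilon B^j/r)^3$.

By Lemma B.1(a), every function $r\sum_va_v\psi_v$ with $|a_v|\le\sqrt2$ has slope $\lesssim B$. It has magnitude at most $\sqrt2\,r$ and vanishes where $\pi_j=0$.

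**Scales $r>\varepsilon B^{2j}$.** Let $\hat\theta_v$ be the empirical version of $\theta_v$, and put $\hat g_\omega=r\sum_v\operatorname{sign}(\hat\theta_v)\psi_v$. The shortfall is at most $2r\sum_v|\hat\theta_v-\theta_v|$. Its mean over the sample is at most $Cr\sum_v\sqrt{\mu_v/n}$. By Cauchy–Schwarz and (12), its overall mean is
$$\lesssim rB^{-j/2}\Big[\frac\varepsilon r+\Big(\frac{\varepsilon B^j}r\Big)^{3/2}\Big]=\varepsilon B^{-j/2}+\varepsilon\Big(\frac{\varepsilon B^{2j}}r\Big)^{1/2}\le2\varepsilon.$$

**Scales $r\le\varepsilon B^{2j}$.** Let $a_v$ be the average of $\xi_i\psi_v(U)$ over the observations with $\psi_v(U)>0$, and put $a_v=0$ if there are none. Define
$$\hat g_\omega=B^j\,r\sum_va_v\psi_v.$$
At any fixed pair of points, this function vanishes at both except with $\omega$-probability $\lesssim B^{-j}$. This cancels the factor $B^j$, so $\mathbb E_\omega\hat g_\omega$ has slope $\lesssim B$ and magnitude $\lesssim r\le s$.

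The correlation of $\hat g_\omega$ with $\xi_i$ is $rB^jF$, where $F=\sum_v\theta_va_v$. For $\mu_v>0$,
$$B^j\theta_v\,\mathbb E_{\rm sample}a_v=B^j\big(1-(1-\mu_v)^n\big)\frac{\theta_v^2}{\mu_v}\ge\frac{B^j\theta_v^2}{\mu_v+1/n}\ge|\theta_v|-\frac{\mu_v+1/n}{4B^j}.$$
Thus the shortfall is at most
$$rB^{-j}\Big(\sum_v\mu_v+\frac\Gamma n\Big)+rB^j\,|F-\mathbb E_{\rm sample}F|.$$
By (12) and $r\ge\varepsilon B^j$, the first summand has mean $\lesssim rB^{-2j}+\varepsilon\le2\varepsilon$.

For the second summand, delete one observation. This changes at most $2^m$ of the $a_v$. Each changes by at most $2\sqrt2/n_v$, where $n_v$ counts the observations with $\psi_v>0$ before the deletion. For $Y\sim\operatorname{Bin}(n-1,\mu)$, we have
$$\mathbb E(1+Y)^{-2}\le2\,\mathbb E\frac1{(1+Y)(2+Y)}\le\frac2{(n\mu)^2}.$$
The Efron–Stein inequality and $\theta_v^2\le2\mu_v^2$ now give
$$\operatorname{Var}F\le Cn\sum_v\frac{\theta_v^2\mu_v}{(n\mu_v)^2}\le\frac Cn\sum_v\mu_v\le\frac Cn.$$
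Finally, $rB^j\le r^2/\varepsilon\le1$. So the second summand has mean at most $C/\sqrt n\le C\varepsilon$. ∎

### C.3 One fit that improves every loss

Enlarge $\omega$ to include an independent uniform coordinate $\iota\in\{1,\ldots,m\}$. Put
$$y(x)=\kappa\,\pi_0(x)\,g_\iota(x),\qquad\kappa=20m\beta^2\lambda.$$
Then $\operatorname{Lip}(y)\lesssim B$ and $|y|\le s'$ for a deterministic $s'\lesssim s$.

For every cube center $v$, choose a $1$-Lipschitz curve $\rho_v:\mathbb R\to\mathbb R^m$ with $\rho_v(0)=\bar\rho(v)$. These curves define the link
$$\rho(x)=\bar\rho(T(x))+\Big(\rho_{[x]}(y(x))-\rho_{[x]}(0)\Big).$$
The second summand vanishes on cube boundaries and has slope at most $\operatorname{Lip}(y)$ inside each cube. Hence $\operatorname{Lip}(\rho)\lesssim B$. By Lemma B.1(c), $\rho(x)$ equals $\rho_{[x]}(y(x))$ where $y(x)\ne0$, and it equals $\bar\rho(T(x))$ elsewhere.

Fit the curves by least squares on the third sample. Projecting them onto $\mathcal C$ preserves feasibility and does not increase the loss, so we take a $\mathcal C$-valued minimizer. Write $P=\rho(U)$. Constant curves give the forecast $Q$, so the observed gain
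$$\widehat G(\omega)=\widehat{\mathbb E}\|Q-Z\|^2-\widehat{\mathbb E}\|P-Z\|^2$$
is nonnegative.

**Lemma C.3.** *There is a nonnegative $\operatorname{Dev}(\omega)$, with mean $\lesssim\varepsilon$ over the third sample for each $\omega$, such that*
$$\operatorname{Reg}(P)\le\operatorname{Reg}(Q)-\frac{\widehat G(\omega)}{2\beta}+\operatorname{Dev}(\omega).$$
*Moreover,*
$$\mathbb E_\omega\widehat G\ge\frac{2\kappa\bar\pi}m\sum_{i=1}^m\widehat{\mathbb E}[\xi_ig_i(U)]-\widetilde O(\varepsilon).$$

*Proof.* For $\Phi\in\mathcal E$, the curves $\Theta_\Phi\circ\rho_v-\Theta_\Phi(\bar\rho(v))+\bar\rho(v)$ are feasible. First-order optimality against them gives
$$\widehat{\mathbb E}\langle P-Z,\nabla\Phi(Q)-\nabla\Phi(P)\rangle\ge\beta^{-1}\widehat{\mathbb E}\langle P-Z,Q-P\rangle.$$
By (2) with $q=P$,
$$\widehat{\mathbb E}\big[\mathcal L_\Phi(Q,Z)-\mathcal L_\Phi(P,Z)\big]\ge\frac1\beta\widehat{\mathbb E}\Big[\langle P-Z,Q-P\rangle+\frac12\|Q-P\|^2\Big]=\frac{\widehat G}{2\beta}.$$

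The loss difference on the left has the form $F_{[U],Z}(y(U))$, where each $F_{v,z}$ is $C$-Lipschitz and vanishes at zero. Write $F_{v,z}$ as the integral of its derivative. Uniformly over $\Phi$ and the curves, the empirical and population means then differ by at most
$$\operatorname{Dev}(\omega)=C\int_{-s'}^{s'}\sum_{v,z}\Big|(\widehat{\mathbb P}-\mathbb P)\big([U]=v,\ Z=z,\ t\text{ lies between }0\text{ and }y(U)\big)\Big|\,dt.$$
For each $t$, the sum involves at most $Cs^{-m}$ disjoint events, which do not depend on the third sample. The mean of $\operatorname{Dev}(\omega)$ is therefore at most $Cs'\sqrt{s^{-m}/n}\lesssim\varepsilon$.

For the second claim, compare the fit with the curves that subtract $t$ from coordinate $\iota$ of $\bar\rho(v)$. This gives
$$\widehat G\ge\widehat{\mathbb E}\big[2y(U)(Q-Z)_\iota-y(U)^2\big]\ge2\widehat{\mathbb E}[y(U)\xi_\iota]-2\beta s'\,\widehat{\mathbb E}\|T(U)-U\|-(s')^2.$$
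Average over $\omega$, using Lemma B.1(b) and (c) and the fact that the $g_i$ do not depend on $\omega$. ∎

### C.4 Selecting one rounding map

**The upper bound in Theorem 1.2.** With the constant $C$ of (10), put
$$\Delta(\omega)=\beta\lambda A(\omega)+C\,\mathbb E\|T(U)-U\|^2+\operatorname{Dev}(\omega)\ge0.$$
On the third sample, $\widehat{\mathbb E}[\xi_ig_i(U)]$ has standard deviation $\lesssim s/\sqrt n\le\varepsilon$. Apply Markov's inequality to these deviations, to Lemma C.2, and to $\mathbb E_\omega\operatorname{Dev}$. With probability at least $0.9$ over the three samples, Lemma C.1 holds and
$$\mathbb E_\omega\Delta\le\beta\lambda\,\mathbb E_\omega A+\widetilde O(\varepsilon),\qquad\frac{\mathbb E_\omega\widehat G}{2\beta}\ge10\beta\lambda\,\mathbb E_\omega A-\widetilde O(\varepsilon).$$
The second inequality uses $\bar\pi\ge1/2$ and the choice of $\kappa$.

Fix a sufficiently large deterministic $\varepsilon'=\widetilde O(\varepsilon)$, and define the observable weight
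$$\Omega(\omega)=\frac{\widehat G(\omega)}{2\beta}+\varepsilon'.$$
On the event above, the last two inequalities, (10), and Lemma C.3 yield
$$\mathbb E_\omega\Omega\ge10\,\mathbb E_\omega\Delta,\qquad \operatorname{Reg}(P)\le2\varepsilon'+\Delta(\omega)-\Omega(\omega)\quad\text{for every }\omega.$$

The learner draws $\omega$ with density $\Omega/\mathbb E_\omega\Omega$ relative to its original law and returns the corresponding forecast $\rho\circ W$. Under this draw, the probability that $\Delta>\Omega$ is
$$\frac{\mathbb E_\omega[\Omega\,\mathbf 1_{\{\Delta>\Omega\}}]}{\mathbb E_\omega\Omega}\le\frac{\mathbb E_\omega\Delta}{\mathbb E_\omega\Omega}\le\frac1{10}.$$
Thus, under (9), $3\lceil N(\varepsilon,B)\rceil$ samples give a link of slope $\lesssim B$ whose regret is $\lesssim\varepsilon$ with probability at least $0.8$.

Now let the target slope $B\ge\beta$ be arbitrary. Since $\tau_K<1/m$, replacing $B$ by $\min\{B,\varepsilon^{-1/m}\}$ does not change $N(\varepsilon,B)$. Run the learner with accuracy $\varepsilon/\log^C(1/\varepsilon)$, and with slope parameter the largest power of four below $B/\log^C(1/\varepsilon)$. For large $C$, the returned forecast meets both targets, and $N$ increases by only a polylogarithmic factor.

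If this slope parameter is too small for (9), then $B\lesssim1$. In that case the $\beta$-Lipschitz learner of [1, Theorem 1.4] suffices, since it uses $C\varepsilon^{-m}\lesssim N_m(\varepsilon,B)$ samples. ∎
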